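# Measurement architectures for optimal routing: a classification of the minimax regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Measurement-based routing algorithms balance traffic using noisy reports, each of which is a sum of unknown link costs. We determine how the choice of these sums limits performance. For every fixed network and every set of linear reports with Gaussian noise, we find the minimax regret over $T$ periods of a controller that sees all reports, up to logarithmic factors and network-dependent constants. The link costs are convex and Lipschitz, and may in addition be smooth, strongly convex, or both. Every architecture belongs to one of four types, identified by a linear-algebraic test on the polytope of link loads. The regret is of order $T^{1/2}$, $T^{3/5}$, $T^{2/3}$ or $T$, for both constant and time-varying costs.

We apply the result to the architecture in which each source is told the cost of the links on its own paths. Already with two sources, these reports can force regret $T^{2/3}$ for convex costs and $T^{3/5}$ for strongly convex costs, however well the sources are coordinated. One report of the total cost restores $T^{1/2}$. For smooth convex costs, a simultaneous perturbation scheme without messages between sources attains $T^{2/3}$ up to a logarithm.

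*Keywords:* Optimal routing; Network monitoring; Stochastic approximation; Partial monitoring

## 1. Introduction

An operator who balances traffic over several paths seldom has a formula for the cost of a link. Loss and delay must be measured, and their dependence on load is learned by moving live traffic. To limit overhead, measurements are usually summed before they are reported. The monitoring system therefore determines which experiments are needed and how much they cost.

MATE [2] works with measurements taken along paths. Güven, La, Shayman and Bhattacharjee [1] proposed an overlay that gives each source one number per period, its *partial cost*, which is the sum of the costs of the links on its paths. They proved that the sources reach an optimal routing by simultaneous perturbation stochastic approximation (SPSA) [3], without knowing any derivative. Their aims were fast convergence, low overhead and the ability to follow changes. Their theorems are asymptotic, and do not say whether aggregation or the lack of coordination has a price.

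The question is delicate because partial costs do not add up to the network cost: a shared link is counted several times. Even a controller that collects every report does not observe the function it is minimizing.

Earlier rate results do not settle this question. When the objective itself is observed, regret of order $\sqrt T$ is attainable for all convex costs, up to logarithms [6–8]. The cooperative model in [4] assumes that the local costs average to the objective. The work on bandit learning in games in [5] requires smoothness and strong monotonicity. The lower bounds in [9] concern methods that use only the bias and variance of a gradient estimate.

Indirect feedback is the subject of partial monitoring. Finite games [10] and linear games with finitely many actions [11] are classified by local and global observability, with nontrivial rates $T^{1/2}$, $T^{2/3}$ and $T$. Outside these settings the picture changes. With infinitely many actions the rate depends on finer geometry [11], and with infinitely many outcomes every exponent in $[1/2,1]$ occurs [12]. Routing has a continuum of actions and an infinite-dimensional family of costs.

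In this paper we show that routing nevertheless has a finite classification, with explicit tests. It covers every network, every linear aggregation of link costs, and the four standard classes of convex Lipschitz costs. To our knowledge, no such classification was known. It shows that partial costs can be strictly less useful than the total cost. It also shows that, when this happens and the costs are smooth and convex, central control cannot improve the exponent achieved by uncoordinated sources.

The main step is an experiment that compares the total cost of any two routings in a single period. It uses only the available reports and stays close to the two routings, in a sense that depends on the architecture. The general algorithm built on it is centralized and is not computationally efficient. Its purpose is to identify the best achievable rate.

Section 2 sets up the model and defines the four types. Section 3 gives the classification, the algorithm and the lower bounds. Section 4 treats particular monitoring schemes and uncoordinated sources, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

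## 2. The optimization problem

### 2.1. The routing model

We use the network model of [1,2]. There are $L$ links and a set of source–destination (SD) pairs. Pair $s$ splits a demand $r_s>0$ over a set $P_s$ of paths, so the feasible rate vectors form the set
$$\Theta=\Big\{x\ge 0:\ \sum_{p\in P_s}x_p=r_s\ \text{ for all } s\Big\}.$$
Let $A$ be the link–path incidence matrix, with columns $a_p$. The link loads $z=Ax$ range over the polytope $K=A\Theta$. We choose units so that $K\subseteq[0,1]^L$, and assume that $K$ is not a single point. Costs depend only on loads, so we regard the controller as choosing $z\in K$. Section 3 holds for any such polytope.

The network cost is $C(z)=\sum_l C_l(z_l)$, where the functions $C_l$ are unknown. We always assume A1, and we treat all four combinations of A2 and A3.

**A1.** Each $C_l:[0,1]\to[-1,1]$ is convex and 1-Lipschitz.

**A2** (smoothness). Each $C_l$ has a 1-Lipschitz derivative.

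**A3** (strong convexity). Each $C_l(u)-\alpha u^2$ is convex, for a fixed $\alpha\in(0,1/32]$.

For example, the cost simulated in [1] is packet loss plus squared utilization. In a fluid model the loss term has a kink at capacity, so this cost is strongly convex but not smooth.

### 2.2. The measurement model

A *measurement architecture* is a real $J\times L$ matrix $M$. It defines the functions
$$\Lambda_j(z)=\sum_l M_{jl}\,C_l(z_l),\qquad j=1,\dots,J. \tag{1}$$

In period $t=1,\dots,T$ the controller chooses $z(t)\in K$, possibly at random. It then receives the $J$ reports $y_j(t)=\Lambda_{j,t}(z(t))+\xi_j(t)$, where the $\xi_j(t)$ are independent standard Gaussian variables. The link costs may change arbitrarily with $t$ within their class, but their sequence is fixed in advance. Below, $C_t$ denotes the network cost in period $t$.

The *regret* is
$$\max_{z^*(1),\dots,z^*(T)}\ \mathbf E\sum_{t=1}^T\big[C_t(z(t))-C_t(z^*(t))\big], \tag{2}$$
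where the maximum is over sequences in $K$ that change at most $m-1$ times. The case $m=1$ measures convergence to the best fixed routing, and $m>1$ measures tracking. Let $R^*(T,m)$ be the infimum over controllers of the worst-case regret. The controller knows $K$, $M$, $T$, $m$ and the cost class.

Throughout, $\|\cdot\|$ is the Euclidean norm. The letter $\kappa$ denotes a positive constant that depends only on the network, $M$ and $\alpha$, and may change from line to line.

### 2.3. Four types of architecture

Let $D_j=\operatorname{diag}(M_{j1},\dots,M_{jL})$, so that $\nabla\Lambda_j=D_j\nabla C$ for differentiable costs. We call a subspace $W\subseteq\mathbb R^L$ *observable* if
$$W\subseteq D_1W+\dots+D_JW. \tag{3}$$
If $w=\sum_jD_jb_j$ with $b_j\in W$, then $\langle\nabla C,w\rangle=\sum_j\langle\nabla\Lambda_j,b_j\rangle$. Thus slopes of the cost within $W$ can be recovered from slopes of the reports within $W$.

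A vector $w\ne0$ is *covered* if its span is observable. Equivalently, there are numbers $\beta_j$ such that
$$\sum_j\beta_jM_{jl}=1\quad\text{whenever } w_l\neq0. \tag{4}$$
In words, some combination of the reports counts each link affected by $w$ exactly once.

For a nonempty face $F$ of $K$, including $K$ itself, let $\operatorname{lin}F$ be the span of $F-F$. An *elementary direction* is a nonzero vector of minimal support in $\operatorname{lin}F$, for some face $F$. It is a rerouting within $F$ that disturbs a minimal set of links. The direction of an edge of $K$ is elementary. The four types are as follows.

- **Type I.** Every elementary direction is covered.
- **Type II.** Every edge direction is covered, but some elementary direction is not.
- **Type III.** The space $\operatorname{lin}K$ is observable, but some edge direction is not covered.
- **Type IV.** The space $\operatorname{lin}K$ is not observable.

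A sum of observable subspaces is observable, and $\operatorname{lin}F$ is spanned by the directions of the edges of $F$. Hence every $\operatorname{lin}F$ is observable in Types I and II, and each architecture has exactly one type.

For a set $Z$ of links, put
$$W(F,Z)=\{w\in\operatorname{lin}F:\ w_l=0\text{ for all }l\in Z\}.$$
Every subspace is spanned by its vectors of minimal support [13]. Therefore every $W(F,Z)$ is observable in Type I.

## 3. Optimal routing from aggregated measurements

### 3.1. The minimax rates

**Theorem 1.** *Fix $K$, $M$ and a cost class, and let $\rho$ be given by Table 1. For all $T\ge3$ and $1\le m\le T$,*
$$\kappa^{-1}\,m^{1-\rho}\,T^{\rho}\ \le\ R^*(T,m)\ \le\ \kappa\,m^{1-\rho}\,T^{\rho}\ln^5T .$$
*The lower bound holds even for costs that are constant on each of $m$ time intervals.*

**Table 1.** The exponent $\rho$.

| Link costs | Type I | Type II | Type III | Type IV |
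|---|---|---|---|---|
| Convex (A1) | 1/2 | 2/3 | 2/3 | 1 |
| Smooth convex (A1, A2) | 1/2 | 2/3 | 2/3 | 1 |
| Strongly convex (A1, A3) | 1/2 | 3/5 | 3/5 | 1 |
| Smooth and strongly convex (A1–A3) | 1/2 | 1/2 | 3/5 | 1 |

**Proof.** The upper bound is trivial for Type IV, and is Proposition 2 for the other types. The lower bound is Proposition 3. □

### 3.2. Measurement process

The architecture enters the algorithm only through the following result.

**Proposition 1.** *Assume A1, and let the architecture be of Type I, II or III. For any $z^-,z^+\in K$ there is a randomized one-period experiment, designed without knowledge of the costs, which chooses $z\in K$ and computes a number $X$ from the reports. It satisfies*
$$|X|\le G:=\kappa\ln^{3/2}T,\qquad \big|\mathbf EX-\big(C(z^+)-C(z^-)\big)\big|\le\kappa T^{-2},$$
$$\mathbf E\,C(z)\le\tfrac12\big(C(z^-)+C(z^+)\big)+\omega .$$
*The excess cost $\omega$ can be taken to be*

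*(a) $\omega=0$ for Type I;*

*(b) $\omega=\kappa\|z^+-z^-\|^2$ for Type II under A2;*

*(c) $\omega=\kappa\|z^+-z^-\|$ for any of the three types.*

**Proof.** See Appendix I. □

Part (a) needs the most care. The two routings may be extremely close on some links and far apart on others, and they may lie near several faces of $K$. The experiment has to respect all these scales together.

### 3.3. An optimal routing algorithm

We smooth the cost by contracting toward a reference routing $\mu$. This idea comes from the one-dimensional kernel of Bubeck, Eldan and Lee [7]. We choose the contraction factor so that the smoothed cost nearly lies in a known space of small dimension.

Let $r=\lceil2\log_2T\rceil$. Let $V$ be the average of $r$ independent uniform variables on $[0,1]$, and let $U=e^{-V}$. Define
$$\ell(z)=\mathbf E\,C\big(\mu+U(z-\mu)\big)-C(\mu). \tag{5}$$

**Lemma 1.** *Let $d=12Lr^2$. For each $\mu\in K$ there is a map $\phi_\mu:K\to\mathbb R^d$ with the following property. For all costs satisfying A1, some $\vartheta\in\mathbb R^d$ satisfies $|\ell(z)-\langle\vartheta,\phi_\mu(z)\rangle|\le\kappa T^{-2}$ on $K$.*

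**Proof.** See Appendix II. □

We can now use exponential weights for linear bandits [15], together with the fixed-share update [16]. Let $\mathcal N\subset K$ be a set of at most $T^L$ points such that every point of $K$ is within $1/T$ of $\mathcal N$ in the maximum norm. Take $G\ge1$. For a measurement frequency $\gamma\in(0,1]$, put
$$\eta=\sqrt{\gamma m/T},\qquad \lambda=\eta Gd/\gamma .$$
If $\lambda>1/2$, the bound below holds for any controller. Otherwise, start with the uniform distribution $p_1$ on $\mathcal N$, and in period $t$ do the following.

1. Let $\mu_t$ be the mean of $p_t$, and write $\phi=\phi_{\mu_t}$. Matrices are inverted on the span of $\phi(\mathcal N)$. By the Kiefer–Wolfowitz theorem [17], there is a distribution $\pi_t$ on $\mathcal N$ with $\phi(z)^\top(\mathbf E_{\pi_t}\phi\phi^\top)^{-1}\phi(z)\le d$ for all $z\in\mathcal N$. Set $q_t=(1-\lambda)p_t+\lambda\pi_t$ and $\Sigma_t=\mathbf E_{q_t}\phi\phi^\top$.

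2. With probability $1-\gamma$, use the routing $\mu_t$ and set $\hat\ell_t=0$. Otherwise draw $Y\sim q_t$ and $U$, and run the experiment of Proposition 1 with $z^-=\mu_t$ and $z^+=\mu_t+U(Y-\mu_t)$. Then set
$$\hat\ell_t(z)=\gamma^{-1}X\,\phi(z)^\top\Sigma_t^{-1}\phi(Y).$$

3. Let $\tilde p(z)$ be the distribution proportional to $p_t(z)e^{-\eta\hat\ell_t(z)}$. Set $p_{t+1}(z)=(1-1/T)\tilde p(z)+1/(T|\mathcal N|)$.

**Proposition 2.** *For Types I–III and each cost class, a suitable choice of $\gamma$ and of the experiment gives regret at most $\kappa m^{1-\rho}T^\rho\ln^5T$.*

**Proof.** See Appendix II. □

The proof also bounds the convergence time. Take constant costs and $\gamma=m=1$. By (12) below and convexity, the average of the $\mu_t$ has expected optimality gap at most $\kappa T^{-1/2}\ln^5T$ in each of Types I–III. All three types can thus find a good routing at this speed. They differ in the cost incurred while searching.

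### 3.4. Lower bounds

**Proposition 3.** *For each entry of Table 1, every controller has regret at least $m^{1-\rho}T^\rho/\kappa$ for some costs in the class that are constant on each of $m$ time intervals.*

**Proof.** See Appendix III. □

The hard costs confine good routings to a line with an uncovered direction. A change of the link costs can then move the optimum along this line without changing any report on it. Detecting the change requires leaving the line.

## 4. Implementation issues

### 4.1. Traffic monitoring

We now locate the usual schemes in the classification. In the *partial cost* architecture of [1], the report for pair $s$ is the sum of the costs of all links used by paths in $P_s$. In the *per-path* architecture, there is one report for each path, equal to the sum of the costs of its links.

**Proposition 4.**

*(i) If the all-ones vector lies in the row space of $M$, the architecture is of Type I.*

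*(ii) The partial cost and per-path architectures are always of Type I or II.*

*(iii) If every path consists of a single link, the partial cost architecture is of Type I.*

**Proof.** Part (i) is immediate from (4).

For (ii), $K$ is the Minkowski sum of the polytopes $r_s\operatorname{conv}\{a_p:p\in P_s\}$. Each edge of $K$ is therefore parallel to some $a_p-a_{p'}$ with $p,p'\in P_s$. This vector is supported on the links that lie on exactly one of the two paths. It is covered by the partial cost of $s$, and also by the sum of the two path reports.

For (iii), each $\operatorname{lin}F$ is spanned by differences of unit vectors, so its vectors of minimal support involve two links. The corresponding columns of $M$ are nonzero 0–1 vectors, and hence are equal or linearly independent. In both cases (4) has a solution. □

By (i), reporting each link separately gives the best exponent. So does adding a single report of the total cost to any architecture.

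As in [1], we have not required the costs to be monotone. Suppose that all paths of each pair have the same number of links, so that $\sum_lz_l$ is constant on $K$. Replacing $C_l(u)$ by $(C_l(u)+u)/2$ in Appendix III makes the costs nondecreasing, keeps them in their class, and halves all gaps and all differences between reports. For such networks, Theorem 1 also holds for nondecreasing costs.

### 4.2. Routing without coordination

Consider the partial cost architecture, and let source $s$ see only its own report $y_s$, clipped as in Appendix I. The following version of SPSA scales its perturbations by a barrier, as in Saha and Tewari [19]. The sources share the measurement periods but exchange no messages.

Put $c=T^{-1/6}$ and $\eta=T^{-2/3}$. Source $s$ starts from the even split, and repeats the following steps.

1. Draw independent variables $\Delta_p$, $p\in P_s$, with density $e^{-|u|}/2$. Let $\bar\Delta_s=\sum_{p\in P_s}x_p\Delta_p/r_s$.

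2. Send $x_p\big(1+c(\Delta_p-\bar\Delta_s)\big)$ on path $p$. If $|\Delta_p|>1/(2c)$ for some $p\in P_s$, send the unperturbed rates instead.

3. Set $\hat g_p=y_s\operatorname{sign}(\Delta_p)/(c\,x_p)$. Replace the current rates by the minimizer $x'$ of
$$\sum_{p\in P_s}\Big(\eta\,\hat g_px'_p+\frac{x'_p}{x_p}-\ln\frac{x'_p}{x_p}\Big)$$
subject to $\sum_{p\in P_s}x'_p=r_s$ and $x'_p\ge r_s/(|P_s|T)$.

**Proposition 5.** *Under A1 and A2, with $m=1$, this scheme has regret at most $\kappa T^{2/3}\ln T$.*

**Proof.** See Appendix IV. □

Whenever partial costs are of Type II, this matches the lower bound for smooth convex costs up to the logarithm. That lower bound applies even to a central controller.

## 5. Example networks

Our first network has six nodes and two SD pairs. Pair 1 uses the paths 1–2–3 and 1–4–3. Pair 2 uses the paths 5–1–2–6 and 5–2–3–6.

Let each pair move the same amount of traffic onto its first path. This leaves the load on link (2–3) unchanged. Since $K$ is two-dimensional, the move is an elementary direction. It affects link (1–4), used only by pair 1, link (5–1), used only by pair 2, and the shared link (1–2). Condition (4) would require
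$$\beta_1=1,\qquad\beta_2=1,\qquad\beta_1+\beta_2=1 .$$
Partial costs are therefore of Type II on this network.

The obstruction can be seen directly. Add $\varepsilon$, $2\varepsilon$ and $-2\varepsilon$ to the marginal costs of links (1–2), (1–4) and (5–1), respectively. Along the joint move, neither report changes its slope, but the slope of the network cost changes by $-2\varepsilon$ per unit moved. The paths of each pair have equal length, so the rates $T^{2/3}$ and $T^{3/5}$ hold here even for nondecreasing costs.

For Type III, take one pair whose paths have link sets $\{1,2\}$, $\{3\}$ and $\{4\}$. Report $C_1+C_2$, $C_2+C_3$ and $C_4$. The polytope $K$ is a triangle with edge directions including $w=(1,1,-1,0)$ and $w'=(1,1,0,-1)$. The vectors $D_1w$, $D_2w$, $D_2w'$ and $D_3w'$ span $\mathbb R^4$, so $\operatorname{lin}K$ is observable. The direction $w$ leads to the same inconsistent equations as above, so it is not covered.

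Finally, an architecture is of Type IV if some link with variable load appears in no report. Thus all four types occur.

## 6. Conclusion

We have determined the minimax regret exponent of routing for every linear measurement architecture and each of four classes of convex costs. It depends on which reroutings have their affected links counted exactly once by a combination of reports. Partial costs always suffice to find an optimal routing, but on multi-hop networks they can make the search polynomially more expensive than a report of the total cost.

Our constants may grow quickly with the network, and their optimal dependence on its size is not determined here. We also leave open whether sources without messages can attain the rates of Table 1 for nonsmooth costs.

## Appendix I. Proof of Proposition 1

We use two elementary error bounds. Let $f$ be an affine function that is nonnegative on $K$, with zero set $F$ in $K$. If $F$ is empty, $f$ has a positive lower bound on $K$. Otherwise, write $z\in K$ as a convex combination of vertices. The vertices outside $F$ have total weight at most a constant times $f(z)$, so
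$$\operatorname{dist}(z,F)\le\kappa f(z). \tag{6}$$
Only finitely many functions $f$ will be used. Also,
$$\operatorname{dist}(h,W(F,Z))\le\kappa\Big(\operatorname{dist}(h,\operatorname{lin}F)+\sum_{l\in Z}|h_l|\Big), \tag{7}$$
because the two sides are seminorms with the same kernel.

Call a compact convex set $Q=-Q$ *admissible* if there are linear maps $B_j$ from $\operatorname{span}Q$ to itself such that
$$\sum_jD_jB_jh=h\ \text{ on }\operatorname{span}Q,\qquad B_jQ\subseteq\kappa Q. \tag{8}$$
By (3), an observable subspace $W$ has linear maps $B_j^W:W\to W$ with $\sum_jD_jB_j^W=\mathrm{id}$. We fix such maps for each observable subspace among the finitely many $W(F,Z)$.

**Lemma 2.** *For $o\in K$ and $b\in[0,1]^L$, let*
$$Q(o,b)=\{h:\ o\pm h\in K,\ |h_l|\le b_l\text{ for all }l\}.$$
*This set is admissible, with a constant independent of $o$ and $b$, if the architecture is of Type I, or if it is of Type II and all $b_l$ are equal.*

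**Proof.** Describe $K$ within its affine hull by facet inequalities $f_i\ge0$, where $f_i$ has a unit gradient $n_i\in\operatorname{lin}K$. Then $Q=Q(o,b)$ consists of the $h\in\operatorname{lin}K$ with
$$|\langle n_i,h\rangle|\le f_i(o)\ \text{ for all } i,\qquad |h_l|\le b_l\ \text{ for all } l .$$
We call the numbers $f_i(o)$ and $b_l$ the *widths* of these constraints.

For $\tau\ge0$, let $F_\tau$ be the set of points of $K$ at which all $f_i$ with $f_i(o)\le\tau$ vanish. Let $W_\tau=W(F_\tau,\{l:b_l\le\tau\})$, with $W_\tau=\{0\}$ if $F_\tau$ is empty. These subspaces decrease with $\tau$. They are observable: this holds for all $W(F,Z)$ in Type I, and with equal $b_l$ each $W_\tau$ is $\operatorname{lin}F_\tau$ or $\{0\}$.

We claim that
$$\operatorname{dist}(h,W_\tau)\le\kappa\tau\qquad\text{for all }h\in Q. \tag{9}$$
Let $f$ be the sum of the $f_i$ with $f_i(o)\le\tau$. Then $f(o\pm h)\le\kappa\tau$. If $F_\tau$ is empty, this forces $\tau\ge1/\kappa$, and (9) follows because $Q$ is bounded. Otherwise, by (6), both $o+h$ and $o-h$ are within $\kappa\tau$ of $F_\tau$. Hence $h$ is within $\kappa\tau$ of $\operatorname{lin}F_\tau$, and (7) gives (9).

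Let $\tau_0=0$, and let $\tau_1<\dots<\tau_n$ be the distinct positive widths. Then $n\le\kappa$ and $W_{\tau_n}=\{0\}$. A constraint of width at most $\tau_{k-1}$ has left side zero on $W_{\tau_{k-1}}$. Every other constraint has width at least $\tau_k$. Therefore
$$h\in W_{\tau_{k-1}},\ \ \|h\|\le\tau_k\quad\Longrightarrow\quad h\in Q. \tag{10}$$
Together, (9) with $\tau=0$ and (10) with $k=1$ give $\operatorname{span}Q=W_0$.

Let $\Pi_k$ be the orthogonal projection onto $W_{\tau_k}$, and define
$$B_j=\sum_{k=1}^nB_j^{W_{\tau_{k-1}}}(\Pi_{k-1}-\Pi_k).$$
The first identity in (8) follows by telescoping. For $h\in Q$, (9) gives $\|(\Pi_{k-1}-\Pi_k)h\|\le\kappa\tau_k$. The $k$th term of $B_jh$ thus lies in $W_{\tau_{k-1}}$ and has norm at most $\kappa\tau_k$. By (10) it lies in $\kappa Q$. Summing over $k$ proves the lemma. □

The next lemma uses an integral representation of Sobolev type (cf. [14]), in which (8) replaces derivatives of $C$ by derivatives of the reports.

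**Lemma 3.** *Let $Q\ne\{0\}$ be admissible, let $o+Q\subseteq K$, and let $z^\pm\in K\cap(o+\kappa Q)$. There is an experiment satisfying the two bounds on $X$ in Proposition 1 that uses the routing*
$$z=(1-u)z^\varsigma+u(o+h).$$
*Here the sign $\varsigma$ is uniform, $u\in(0,1]$, $h\in Q$ has a symmetric distribution, and the three are independent.*

**Proof.** By John's theorem, there is a centered ellipsoid $E$ with $E\subseteq Q\subseteq\sqrt L\,E$. Use coordinates on $\operatorname{span}Q$ in which $E$ is the unit ball. In these coordinates the maps $B_j$ and the vectors $o-z^\pm$ have norm at most $\kappa$. Let $\varphi(h)$ be the probability density on $E$ proportional to $(1-|h|^2)^2$.

Fix a sign $\varsigma$. Put $z(u,h)=z^\varsigma+u(o+h-z^\varsigma)\in K$, and
$$\Phi_\varsigma(u)=\int_EC(z(u,h))\,\varphi(h)\,dh .$$
Suppose first that the $C_l$ are polynomials. By (8) and $\nabla\Lambda_j=D_j\nabla C$,
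$$\Phi_\varsigma'(u)=\sum_j\int_E\big\langle\nabla\Lambda_j(z(u,h)),\,B_j(o+h-z^\varsigma)\big\rangle\,\varphi(h)\,dh .$$
Integrate by parts in $h$. There is no boundary term, since $\varphi$ vanishes on the boundary of $E$. With
$$\psi_j^\varsigma(h)=\operatorname{vol}(E)\,\operatorname{div}_h\big[\varphi(h)B_j(o+h-z^\varsigma)\big],\qquad|\psi_j^\varsigma|\le\kappa,$$
and with $h$ uniform on $E$, we obtain
$$\Phi_\varsigma(T^{-2})-\Phi_\varsigma(1)=\int_{T^{-2}}^1\frac{du}{u}\sum_j\mathbf E_h\big[\Lambda_j(z(u,h))\,\psi_j^\varsigma(h)\big].$$
Both sides are continuous in the $C_l$ in the uniform norm, so this identity holds for all continuous costs. Moreover, $\Phi_+(1)=\Phi_-(1)$, and $|\Phi_\varsigma(T^{-2})-C(z^\varsigma)|\le LT^{-2}$ by A1.

Draw $\varsigma=\pm1$ uniformly, $h$ uniformly from $E$, and $u$ with density $1/(2u\ln T)$ on $[T^{-2},1]$. Use the routing $z(u,h)$, and return
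$$X=4\varsigma\ln T\sum_j\psi_j^\varsigma(h)\,y_j .$$
Its mean is $\Phi_+(T^{-2})-\Phi_-(T^{-2})$.

Finally, clip each $y_j$ at the levels $\pm(\sum_l|M_{jl}|+3\sqrt{\ln T})$ before forming $X$. This changes its conditional mean by at most $T^{-4}$, and gives both bounds on $X$. □

We can now prove Proposition 1. If $z^+=z^-$, use that routing and return zero. Otherwise let $v=(z^+-z^-)/2$.

(a) Take $o=(z^++z^-)/2$ and $Q=Q(o,b)$ with $b_l=|v_l|$. Then $v\in Q$, so Lemmas 2 and 3 apply. The displacement $\zeta=z-o=(1-u)\varsigma v+uh$ lies in $Q$ and has a symmetric distribution. Since $|\zeta_l|\le|v_l|$, convexity gives
$$C_l(o_l+\zeta_l)+C_l(o_l-\zeta_l)\le C_l(z_l^+)+C_l(z_l^-).$$
Summing over links and taking expectations gives $\omega=0$.

(b) Take the same $o$, and $b_l=\|v\|_\infty$ for all $l$. Again $\zeta$ lies in $Q$ and has mean zero. By A2, $\mathbf E\,C(z)\le C(o)+L\|v\|_\infty^2/2$. By convexity, $C(o)\le\frac12(C(z^-)+C(z^+))$.

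(c) Fix a point $z_0$ and a centered ball $Q_0$ of positive radius in $\operatorname{lin}K$ such that $z_0+Q_0\subseteq K$. Take
$$o=z^-+\|v\|_\infty(z_0-z^-),\qquad Q=\|v\|_\infty Q_0 .$$
Then $o+Q\subseteq K$ and $z^\pm\in o+\kappa Q$. The set $Q$ is admissible because $\operatorname{lin}K$ is observable. The routing used in Lemma 3 is within $\kappa\|v\|$ of both $z^-$ and $z^+$, so A1 gives the claim. □

## Appendix II. Proofs of Lemma 1 and Proposition 2

**Proof of Lemma 1.** Extend $C_l$ continuously to $\mathbb R$ by constants. Fix a link and a sign, and put $f(s)=C_l(\mu_l\pm e^s)-C_l(\mu_l)$, so that $|f|\le2$. When $z_l-\mu_l=\pm e^s$, the contribution of this link to (5) is $\bar f(s)=\mathbf Ef(s-V)$.

This is the $r$-fold convolution of $f$ with the uniform density on $[0,1/r]$. Its $r$th derivative is $r^r$ times an $r$th difference of $f$, and so is at most $2(2r)^r$ in absolute value. On an interval of length $1/6$, the Taylor polynomial of degree $r-1$ at the midpoint therefore has error at most
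$$\frac{2(2r)^r}{12^r\,r!}\le2(e/6)^r\le2T^{-2}.$$

Partition $[-r,0]$ into $6r$ such intervals. As features, take $1,s,\dots,s^{r-1}$ multiplied by the indicator of each sign and interval, for each link. There are $12Lr^2$ of them. If $|z_l-\mu_l|<e^{-r}$, all features of link $l$ vanish, and its contribution is at most $e^{-r}\le T^{-2}$ in absolute value. □

**Proof of Proposition 2.** Put $R_\gamma=\sqrt{mT/\gamma}\,\ln^5T$. Then $\lambda T\le\kappa R_\gamma$. Each choice of $\gamma$ below has $R_\gamma\le\kappa m^{1-\rho}T^\rho\ln^5T$, so the result is trivial if $\lambda>1/2$. Assume $\lambda\le1/2$.

Let $\ell_t$ be the function (5) for $C_t$ and $\mu_t$, and let $\mathbf E_t$ denote expectation given the past. Rounding the comparison sequence $z^*(t)$ to $\mathcal N$ costs at most $L$ in total, so we assume that it lies in $\mathcal N$.

*The estimates.* Since $q_t\ge\lambda\pi_t$, we have $\phi(z)^\top\Sigma_t^{-1}\phi(z)\le d/\lambda$ on $\mathcal N$. Hence $|\eta\hat\ell_t|\le\eta Gd/(\gamma\lambda)=1$. Since $q_t\ge p_t/2$,
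$$\mathbf E_t\langle p_t,\hat\ell_t^{\,2}\rangle\le\frac{G^2}{\gamma}\sum_zp_t(z)\,\phi(z)^\top\Sigma_t^{-1}\phi(z)\le\frac{2G^2d}{\gamma}.$$
By Proposition 1 and Lemma 1, the mean of $X$ given $Y$ is $\langle\vartheta,\phi(Y)\rangle$ up to an error of $\kappa T^{-2}$. The Cauchy–Schwarz inequality and $d/\lambda\le\sqrt T$ give
$$|\mathbf E_t\hat\ell_t(z)-\ell_t(z)|\le\kappa T^{-2}\big(1+\sqrt{d/\lambda}\big)\le\kappa/T .$$

*The weights.* Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, Step 3 gives, for every $z\in\mathcal N$,
$$\eta\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(z)\big)\le\ln\frac{p_{t+1}(z)}{p_t(z)}+\frac2T+\eta^2\langle p_t,\hat\ell_t^{\,2}\rangle .$$
On an interval where $z^*(t)$ is constant, the logarithms sum to at most $\ln(T|\mathcal N|)$. Write $a_t=\langle p_t,\ell_t\rangle$. Summing and taking expectations,
$$\mathbf E\sum_t\big[a_t-\ell_t(z^*(t))\big]\le\frac{m\ln(T|\mathcal N|)+2}{\eta}+\frac{2\eta TG^2d}{\gamma}+\kappa\le\kappa R_\gamma. \tag{11}$$

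*The reference routings.* For $Y\sim p_t$, the point $\mu_t+U(Y-\mu_t)$ has mean $\mu_t$. Let $v_t$ be its mean squared distance from $\mu_t$. Jensen's inequality gives $a_t\ge0$, and under A3 it gives $a_t\ge\alpha v_t$.

Convexity also gives $\ell_t(z)\le\bar u\,(C_t(z)-C_t(\mu_t))$, where $\bar u=\mathbf EU\in[1/e,1]$. Dividing (11) by $\bar u$ and using $a_t/\bar u\ge a_t$, we get
$$\mathbf E\sum_t\big[C_t(\mu_t)-C_t(z^*(t))+a_t\big]\le\kappa R_\gamma. \tag{12}$$

*The cost of measuring.* Let $\omega_t$ be the mean of $\omega$ when $Y\sim p_t$. By Proposition 1, the expected cost in period $t$, given the past, is at most
$$C_t(\mu_t)+\gamma(a_t/2+\omega_t)+2L\lambda .$$
The last term accounts for draws from $\pi_t$. With (12), the regret is at most
$$\kappa R_\gamma+\mathbf E\sum_t\big(\gamma\omega_t-a_t/2\big).$$
There are four cases.

1. *Type I.* Use experiment (a) and $\gamma=1$. The sum is nonpositive, so $\rho=1/2$.

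2. *Type II under A2 and A3.* Use experiment (b), for which $\omega_t\le\kappa v_t$. A sufficiently small constant $\gamma$ makes the sum nonpositive, so $\rho=1/2$.

3. *Types II and III under A3.* Use experiment (c). Each term is at most $\kappa\gamma\sqrt{v_t}-\alpha v_t/2$, and hence at most a constant times $\gamma^2$. The choice $\gamma=(m/T)^{1/5}$ gives $\rho=3/5$.

4. *Types II and III under A1.* Use experiment (c). Each term is at most $\kappa\gamma$, and $\gamma=(m/T)^{1/3}$ gives $\rho=2/3$. □

## Appendix III. Proof of Proposition 3

*A two-point bound.* Consider $n$ periods and two constant families of link costs, with totals $C,\tilde C$ and report vectors $\Lambda,\tilde\Lambda$. Suppose that $\min_KC=0$ and that, for all $z\in K$,
$$C(z)+\tilde C(z)-\min_K\tilde C\ge\varepsilon,\qquad\|\tilde\Lambda(z)-\Lambda(z)\|^2\le C(z)/\Gamma. \tag{13}$$
Let $R$ and $\tilde R$ be the two regrets of any randomized controller. By the chain rule, the relative entropy of the first law of the history with respect to the second is at most $R/(2\Gamma)$. If $R\le\Gamma$, Pinsker's inequality bounds their total variation distance by $1/2$. The first inequality in (13) then gives $R+\tilde R\ge\varepsilon n/2$. In all cases,
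$$R+\tilde R\ge\min\{\Gamma,\varepsilon n/2\}. \tag{14}$$

Take $n=\lfloor T/m\rfloor$, and choose one of the two families uniformly and independently on each of $m$ successive intervals of length $n$. Keep the last choice for any remaining periods. The history before an interval is independent of the choice made for it, so (14) applies to each interval. It thus suffices to make the right side of (14) at least $n^\rho/\kappa$.

*The costs.* Choose a face $F$, a set $Z$ of links, a vector $w\in W:=W(F,Z)$, and a vector $\theta$ with $\langle\theta,w\rangle>0$. Normalize so that $\|w\|_\infty,\|\theta\|_\infty\le1$. These choices will not depend on $n$.

Fix $z^\circ$ in the relative interior of $F$, and write $h=z-z^\circ$. Choose $\nu$ with $\|\nu\|_\infty\le1/4$ such that $\langle\nu,h\rangle\ge0$ on $K$, with equality exactly on $F$. For $0<a\le1/8$, put
$$C_l(z_l)=\nu_lh_l+ah_l^2+\mathbf 1_{\{l\in Z\}}\,\chi(h_l),$$
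where $\chi(u)$ is either $u^2/8$ or $|u|/8$. For $0<\delta\le1$, let $\tilde C_l=C_l+g_l$, with one of the two perturbations
$$g_l=a\delta\,\theta_lh_l\quad\text{(linear)},\qquad g_l=a\delta^2\theta_lw_l\sin\frac{h_l}{\delta w_l}\quad\text{(oscillating)}.$$
In the oscillating case we require $|\theta_l|\le|w_l|$, and set $g_l=0$ if $w_l=0$.

In both cases $|g_l'|\le a\delta$ and $|g_l''|\le a$. Both families therefore satisfy A1. They satisfy A2 if $\chi$ is quadratic or $Z$ is empty. They satisfy A3, even with $\alpha=1/16$, if $a=1/8$.

*Separation of the optima.* At $z^\circ-s\delta w$, which lies in $F$ for a small constant $s>0$,
$$\tilde C\le a\delta^2\big(s^2\|w\|^2-\langle\theta,w\rangle\sin s\big).$$
Hence, for some constant $\kappa_1\ge1$, we have
$$\min_K\tilde C\le-a\delta^2/\kappa_1,\qquad|\tilde C-C|\le\kappa_1a\delta\|h\|,\qquad C\ge a\|h\|^2 .$$
If $\|h\|\le\delta/(2\kappa_1^2)$, then $\tilde C(z)-\min_K\tilde C\ge a\delta^2/(2\kappa_1)$. Otherwise $C(z)\ge a\delta^2/(4\kappa_1^4)$. So the first inequality in (13) holds with $\varepsilon=a\delta^2/\kappa$.

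It remains to find $\Gamma$. Note that $\tilde\Lambda-\Lambda=Mg$, where $g=(g_l)_l$.

*Exponent 1/2, any type.* This case follows Shamir's argument [18]. Take $F=K$, $Z=\emptyset$, $\theta=w\ne0$, $a=1/8$ and the linear perturbation. Then $\|Mg\|^2\le\kappa\delta^2\|h\|^2\le\kappa\delta^2C$, so $\Gamma=\delta^{-2}/\kappa$. Choose $\delta=n^{-1/4}$.

*Exponent 1, Type IV.* Take $F=K$ and $Z=\emptyset$. Since (3) fails, we can choose $\theta$ orthogonal to every $D_jW$ but not to $W$. Use the linear perturbation with $a=1/8$ and $\delta=1$. Then $Mg=0$ on $K$, so $\Gamma$ can be arbitrarily large.

For the other two exponents, let $w$ be an uncovered elementary direction, of minimal support in $\operatorname{lin}F$. Let $Z$ be the complement of its support. Minimality gives $W=\operatorname{span}w$. Choose $\theta$ with
$$\langle\theta,D_jw\rangle=0\ \text{ for all }j,\qquad\langle\theta,w\rangle>0 .$$
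Setting $\theta_l=0$ on $Z$ and rescaling, we may assume $|\theta_l|\le|w_l|$. For both perturbations, regarded as functions of $h\in\mathbb R^L$, we have $Mg=0$ on $W$. Indeed, at $h=sw$ the $j$th entry of $Mg$ is a multiple of $\langle\theta,D_jw\rangle$.

*Exponent 2/3, Types II and III, with or without A2.* Take $\chi(u)=u^2/8$, $\delta=1$ and the linear perturbation. By (6), (7) and the boundedness of $K$, we have $C\ge\operatorname{dist}(h,W)^2/\kappa$. Also $\|Mg\|\le\kappa a\operatorname{dist}(h,W)$. Thus $\Gamma=a^{-2}/\kappa$ and $\varepsilon=a/\kappa$. Choose $a=n^{-1/3}/8$.

*Exponent 3/5, Types II and III, under A3.* Take $\chi(u)=|u|/8$, $a=1/8$ and the oscillating perturbation. Now (6) and (7) give $C\ge\operatorname{dist}(h,W)/\kappa$. We have both $\|Mg\|\le\kappa\delta^2$ and $\|Mg\|\le\kappa\delta\operatorname{dist}(h,W)$. Multiplying these bounds gives $\|Mg\|^2\le\kappa\delta^3C$. Thus $\Gamma=\delta^{-3}/\kappa$ and $\varepsilon=\delta^2/\kappa$. Choose $\delta=n^{-1/5}$.

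*Exponent 3/5, Type III, under A2 and A3.* In the preceding construction, let $F$ be an edge with uncovered direction $w$, and take $Z=\emptyset$. We still have $W=\operatorname{span}w$, and (6) alone gives $C\ge\operatorname{dist}(h,W)/\kappa$. The costs are now smooth, and the same calculation applies.

This covers every entry of Table 1. □

## Appendix IV. Proof of Proposition 5

We may assume that $T$ is large. Extend the link costs affinely outside $[0,1]$, which preserves convexity and the Lipschitz bounds on the costs and their derivatives. Regard $C_t$ and $\Lambda_{s,t}$ as functions of the path rates.

Given the current iterate $x(t)$, let $\zeta_p=x_p(t)(\Delta_p-\bar\Delta_s)$ for $p\in P_s$, and define
$$H_t(x)=\mathbf E_t\,C_t(x+c\zeta).$$
This function is convex. Since $\zeta$ has mean zero and bounded second moment, A2 gives $H_t\le C_t+\kappa c^2$.

For the density $e^{-|u|}/2$, integration by parts gives $\mathbf E[f(\Delta)\operatorname{sign}(\Delta_p)]=\mathbf E[\partial f/\partial\Delta_p]$ for Lipschitz $f$. As in [1], $\partial\Lambda_{s,t}/\partial x_p=\partial C_t/\partial x_p$ for $p\in P_s$. Ignoring clipping and the exception in Step 2, we therefore obtain
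$$\mathbf E_t\hat g_p=\partial_pH_t(x(t))-\sum_{p'\in P_s}\frac{x_{p'}(t)}{r_s}\,\partial_{p'}H_t(x(t)).$$
The last sum is the same for all $p\in P_s$, so it vanishes in inner products with differences of points of $\Theta$.

The exception has probability at most $\kappa e^{-1/(2c)}$, clipping changes a mean report by at most $T^{-4}$, and $1/(cx_p)\le\kappa T^{7/6}$. These two modifications thus change $\mathbf E_t\hat g_p$ and the expected cost by at most $\kappa T^{-2}$.

Let $x^*$ be the best fixed routing, and put $x^\circ=(1-1/T)x^*+x(1)/T$. This point satisfies the constraints in Step 3, and its total cost exceeds that of $x^*$ by at most $\kappa$. Let
$$\mathcal B(x',x)=\sum_p\Big(\frac{x'_p}{x_p}-1-\ln\frac{x'_p}{x_p}\Big),\qquad b_p=\eta\,x_p(t)\,\hat g_p .$$
Then $|b_p|\le\kappa\eta\sqrt{\ln T}/c\le1/2$. The optimality condition in Step 3 gives
$$\eta\langle\hat g,x(t+1)-x^\circ\rangle\le\mathcal B(x^\circ,x(t))-\mathcal B(x^\circ,x(t+1))-\mathcal B(x(t+1),x(t)).$$
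Maximizing over each coordinate of $x(t+1)$ separately,
$$\eta\langle\hat g,x(t)-x(t+1)\rangle-\mathcal B(x(t+1),x(t))\le\sum_p\big(b_p-\ln(1+b_p)\big)\le\sum_pb_p^2 .$$

Add these two inequalities, sum over $t$, and use $\mathcal B(x^\circ,x(1))\le\kappa\ln T$. By the convexity of $H_t$, the regret is at most
$$\kappa\Big(c^2T+\frac{\ln T}{\eta}+\frac{\eta T\ln T}{c^2}\Big)\le\kappa T^{2/3}\ln T .\qquad\square$$

## References

[1] T. Güven, R.J. La, M.A. Shayman, B. Bhattacharjee, Measurement-based optimal routing on overlay architectures for unicast sessions, Computer Networks 50 (2006) 1938–1951.

[2] A. Elwalid, C. Jin, S. Low, I. Widjaja, MATE: MPLS adaptive traffic engineering, in: Proc. IEEE Infocom, 2001.

[3] J.C. Spall, Multivariate stochastic approximation using a simultaneous perturbation gradient approximation, IEEE Trans. Automat. Contr. 37 (1992).

[4] Y. Tang, Z. Ren, N. Li, Zeroth-order feedback optimization for cooperative multi-agent systems, arXiv:2011.09728.

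[5] W. Ba, T. Lin, J. Zhang, Z. Zhou, Doubly optimal no-regret online learning in strongly monotone games with bandit feedback, arXiv:2112.02856.

[6] A. Agarwal, D.P. Foster, D. Hsu, S.M. Kakade, A. Rakhlin, Stochastic convex optimization with bandit feedback, arXiv:1107.1744.

[7] S. Bubeck, R. Eldan, Y.T. Lee, Kernel-based methods for bandit convex optimization, J. ACM 68 (2021).

[8] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff, Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret, arXiv:2611.33531.

[9] X. Hu, L.A. Prashanth, A. György, C. Szepesvári, (Bandit) convex optimization with biased noisy gradient oracles, in: Proc. AISTATS, 2016.

[10] G. Bartók, D.P. Foster, D. Pál, A. Rakhlin, C. Szepesvári, Partial monitoring: classification, regret bounds, and algorithms, Math. Oper. Res. 39 (2014) 967–997.

[11] J. Kirschner, T. Lattimore, A. Krause, Information directed sampling for linear partial monitoring, in: Proc. COLT, 2020.

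[12] T. Lattimore, Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret, arXiv:2202.10997.

[13] R.T. Rockafellar, The elementary vectors of a subspace of $\mathbb R^N$, in: Combinatorial Mathematics and Its Applications, University of North Carolina Press, 1969.

[14] S.C. Brenner, L.R. Scott, The Mathematical Theory of Finite Element Methods, third ed., Springer, 2008, Chapter 4.

[15] S. Bubeck, N. Cesa-Bianchi, S.M. Kakade, Towards minimax policies for online linear optimization with bandit feedback, in: Proc. COLT, 2012.

[16] M. Herbster, M.K. Warmuth, Tracking the best expert, Machine Learning 32 (1998) 151–178.

[17] J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12 (1960) 363–366.

[18] O. Shamir, On the complexity of bandit and derivative-free stochastic convex optimization, in: Proc. COLT, 2013.

[19] A. Saha, A. Tewari, Improved regret guarantees for online smooth convex optimization with bandit feedback, in: Proc. AISTATS, 2011.
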